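\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Fixed Points of Loopy Belief Propagation:\\
Polynomial Time for Min-Sum,\\
CLS-Complete for Sum-Product at High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the complexity of finding a fixed point of the two standard
forms of belief propagation, for pairwise Markov random fields with
finitely many labels and finite costs. For min-sum we give a strongly
polynomial algorithm that works on every graph. It uses linear programming
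to choose initial messages, from which the unmodified updates reach an
exact fixed point in at most $2mk$ iterations, for $m$ edges and $k$ labels.
The labels minimizing the resulting beliefs are exactly those used by
optimal solutions of the local polytope relaxation. If that relaxation has
a unique optimum and the optimum is integral, the fixed point gives the
labeling of minimum energy and attracts all nearby messages. For
sum-product we prove that finding an approximate fixed point is
CLS-complete when the potentials and the tolerance are given in binary.
The hardness holds with two labels on graphs of maximum degree three.
\end{abstract}

\section{Introduction}

Belief propagation (BP) is a standard method for spreading local evidence
through a graphical model. On a graph with cycles it may oscillate forever,
and it may have many fixed points. Felzenszwalb and Svaiter \cite{FS}
addressed this by replacing the BP update with contraction maps. Their
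algorithms converge geometrically on every graph, but the limits are in
general not fixed points of BP. We ask whether an efficient algorithm has
to give up those fixed points. The answer is different for the two forms
of BP.

We work in the setting of \cite{FS}. There is a graph $G=(V,E)$ and a
finite set of labels $L$. Vertex $i$ pays $g_i(a)$ for taking label $a$,
and edge $\{i,j\}$ pays $h_{ij}(a,b)=h_{ji}(b,a)$ when its endpoints take
labels $a$ and $b$. A labeling $x\in L^V$ has energy
\begin{equation}
F(x)=\sum_{i\in V}g_i(x_i)+\sum_{\{i,j\}\in E}h_{ij}(x_i,x_j).
\end{equation}
Min-sum (or max-product) BP is used to look for a minimizer of $F$.
Sum-product BP is used to estimate the marginals of the distribution
proportional to $e^{-F}$.

\subsection{Basic Definitions and Overview of Results}

Throughout, $G$ is simple and connected, $n=|V|\ge2$, $m=|E|$ and
$k=|L|\ge2$. We write $N(i)$ for the neighbors of $i$. All costs are finite
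and may have either sign.

A \emph{field of messages} $\varphi$ has a function $\varphi_{ji}:L\to\R$
for each ordered pair of neighbors. This is the message from $j$ to $i$.

\begin{definition}
The min-sum map $M$ and the sum-product map $P$ are
\begin{align}
(M\varphi)_{ji}(a)&=\min_{b\in L}\Big\{h_{ij}(a,b)+g_j(b)
 +\sum_{l\in N(j)\setminus i}\varphi_{lj}(b)\Big\},\label{eq:M}\\
(P\varphi)_{ji}(a)&=-\log\sum_{b\in L}\exp\Big(-h_{ij}(a,b)-g_j(b)
 -\sum_{l\in N(j)\setminus i}\varphi_{lj}(b)\Big).\label{eq:P}
\end{align}
The belief at $i$ is $\beta_i=g_i+\sum_{j\in N(i)}\varphi_{ji}$.
\end{definition}

As usual, each message matters only up to an additive constant. We write
$\varphi\equiv\varphi'$ if every $\varphi_{ji}-\varphi'_{ji}$ is a constant
function. Both maps respect this relation, so our results hold for any
normalization of the messages. Let $\osc v=\max v-\min v$. For
$z\in\{M,P\}$ the \emph{residual} of $\varphi$ is
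\[
\max_{j,i}\ \osc\big((z\varphi)_{ji}-\varphi_{ji}\big).
\]
A \emph{fixed point} is a field with residual zero, that is, with
$z\varphi\equiv\varphi$.

The \emph{local polytope relaxation} of energy minimization is the linear
program (LP)
\begin{equation}\label{eq:LP}
\begin{aligned}
\min_{\mu\ge0}\quad&\sum_{i,a}g_i(a)\mu_i(a)
 +\sum_{\{i,j\},a,b}h_{ij}(a,b)\mu_{ij}(a,b)\\
\text{subject to}\quad&\sum_b\mu_{ij}(a,b)=\mu_i(a),\qquad
 \sum_a\mu_i(a)=1,
\end{aligned}
\end{equation}
where $\mu_{ij}(a,b)=\mu_{ji}(b,a)$. Let $Z_i^*$ be the set of labels $a$
such that $\mu_i(a)>0$ in some optimal solution.

In Section~\ref{sec:M} we study $M$. We show how to compute, in strongly
polynomial time, initial messages $\varphi^0$ such that $M^{2mk}\varphi^0$
is a fixed point. Its beliefs satisfy
\begin{equation}\label{eq:decode}
\argmin_a\beta_i(a)=Z_i^*\qquad\forall i\in V.
\end{equation}
In particular, if these beliefs have no ties for the minimum, choosing the
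best label at each vertex minimizes $F$. Other fixed points of BP can fail
this test. We make no claim about BP started from arbitrary messages.

In Section~\ref{sec:S} we study $P$. We show that finding messages with
residual at most $\xi$ is complete for CLS, the class of search problems
that captures gradient descent \cite{DP11,FGHS23}. Here the potentials
$e^{-g}$, $e^{-h}$ and the tolerance $\xi$ are given in binary. Unless all
of CLS can be solved in polynomial time, no algorithm finds such messages
in time polynomial in the size of the model and in $\log(1/\xi)$.

\subsection{Examples}

Take $L=\{1,2\}$ and describe a message by the difference
$u=\varphi(1)-\varphi(2)$. Let $\clip$ be the projection onto $[-1,1]$.

In example (a), $G$ is the complete graph on four vertices, $g_i(1)=1/2$,
$g_i(2)=0$, and an edge costs $1$ if its labels differ and $0$ otherwise.
When all messages are equal, $M$ acts by $u\mapsto\clip(1/2+2u)$. The values
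$u=-1$, $-1/2$ and $1$ all give fixed points. The first selects label $1$
everywhere, with no ties, although this labeling has energy $2$ and the
minimum is $0$. The fixed point of Section~\ref{sec:M} selects label $2$.

Example (b) is the frustrated cycle from \cite{FS}. There are five
vertices, an edge costs $1$ if its labels agree and $0$ otherwise, and the
only non-zero local cost is $g_1(1)=1$. A message $u$ entering vertex $1$
returns five iterations later as $-\clip(u+1)$. Starting from zero it
alternates between $0$ and $-1$, so BP does not converge. The only fixed
point has $u=-1/2$, and all its beliefs are tied. This agrees with
(\ref{eq:decode}), since the relaxation gives every label weight $1/2$. The
example also shows that a fixed point need not identify a good labeling.

\subsection{Related Work}

Wainwright, Jaakkola and Willsky \cite{WJW04} proved that min-sum fixed
points always exist. Their proof uses a topological fixed point theorem and
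gives no efficient algorithm. Weiss and Freeman \cite{WF01} proved local
optimality properties of the labelings obtained from fixed points. Min-sum
is known to converge, under uniqueness assumptions, for matchings, minimum
cost flows and some related LPs \cite{BSS08,GSW12,PS17}. Its relation to the
independent set LP was studied in \cite{SSW09}. We know of no earlier
polynomial algorithm for finding a min-sum fixed point of a general model.

Most convergent alternatives change the equations. This is true of the
contractions in \cite{FS,GF22}, and of dual ascent methods for
(\ref{eq:LP}) such as max-sum diffusion and TRW-S \cite{Wer07,Kol06,VW24}.
Our construction combines an idea from each of these families. From
\cite{FS} we take the use of non-negative costs and order preservation to
obtain monotone iterations. From dual ascent we take reparametrization and
virtual arc consistency \cite{Wer07,Coo10}. The new observation is that
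arc consistency keeps the unnormalized BP iteration bounded, a role played
in \cite{FS} by the discount factor. Monotone convergence from a chosen
initialization was also used by Koehler \cite{Koe19}, for sum-product on
ferromagnetic Ising models.

Sum-product fixed points are the stationary points of the Bethe free energy
\cite{YFW05}, and descent methods for this function were given in
\cite{WT01,Yui02}. Shin \cite{Shi14} obtained an approximation scheme for
binary models of degree $O(\log n)$ with bounded potentials, with running
time polynomial in $1/\xi$. The structure of the set of binary fixed points
is studied in \cite{Wat26}. Our hardness proof starts from the theorem of
Fearnley, Goldberg, Hollender and Savani on quadratic programs
\cite{FGHS24}. It uses the familiar fact that BP reduces to mean field on
weak edges. Our proof of membership in CLS follows the descent approach of
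\cite{WT01,Shi14}.

\section{Preliminaries}

A field of messages $\lambda$ defines new costs
\[
g_i^\lambda(a)=g_i(a)+\sum_{j\in N(i)}\lambda_{ji}(a),\qquad
h_{ij}^\lambda(a,b)=h_{ij}(a,b)-\lambda_{ji}(a)-\lambda_{ij}(b),
\]
which give the same energy $F$. The \emph{reduced costs} are the
non-negative functions
\[
\bar g_i=g_i^\lambda-\min g_i^\lambda,\qquad
\bar h_{ij}=h_{ij}^\lambda-\min h_{ij}^\lambda.
\]
Let $\bar M$ be the map (\ref{eq:M}) with the reduced costs in place of $g$
and $h$. It preserves the pointwise order,
\begin{equation}\label{eq:order}
\psi\le\psi'\ \Longrightarrow\ \bar M\psi\le\bar M\psi'.
\end{equation}

Changing the costs in this way amounts to changing the initial messages.

\begin{lemma}\label{lm:shift}
For every $\psi$ and $t\ge0$ we have
$M^t(\lambda+\psi)\equiv\lambda+\bar M^t\psi$. Up to a constant, the belief
of $\lambda+\psi$ at $i$ is $\bar g_i+\sum_j\psi_{ji}$.
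\end{lemma}

\begin{proof}
The terms $\lambda_{ij}(b)$ in $h^\lambda_{ij}$ and $g^\lambda_j$ cancel, so
\[
h_{ij}^\lambda(a,b)+g_j^\lambda(b)+\sum_{l\in N(j)\setminus i}\psi_{lj}(b)
=h_{ij}(a,b)+g_j(b)+\sum_{l\in N(j)\setminus i}(\lambda+\psi)_{lj}(b)
-\lambda_{ji}(a).
\]
Minimizing over $b$ gives the case $t=1$, and induction gives the rest. The
formula for the belief follows from the definition of $g_i^\lambda$.
\end{proof}

\begin{definition}
Let $Z=(Z_i)_{i\in V}$ be non-empty sets of labels. The pair $(\lambda,Z)$
is \emph{consistent} if, for every $i\in V$ and $a\in Z_i$,
\begin{enumerate}
\item $\bar g_i(a)=0$, and
\item every $j\in N(i)$ has a label $b\in Z_j$ with $\bar h_{ij}(a,b)=0$.
\end{enumerate}
\end{definition}

This is the condition known as virtual arc consistency. It is well known
that dual optimal solutions of (\ref{eq:LP}) satisfy it \cite{Wer07,Coo10}.
We need a slightly more precise statement.

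\begin{lemma}\label{lm:LP}
One can compute in strongly polynomial time an optimal solution $\mu$ of
(\ref{eq:LP}) and a field $\lambda$ such that each reduced cost is zero
exactly when the corresponding variable of $\mu$ is positive. The support
of $\mu_i$ is then $Z_i^*$, and $(\lambda,Z^*)$ is consistent.
\end{lemma}

\begin{proof}
The dual of (\ref{eq:LP}) maximizes $\sum_i y_i$ subject to
$g_i^\lambda\ge y_i$ and $h_{ij}^\lambda\ge0$. For any optimal primal and
dual solutions, these constraints are tight wherever $\mu$ is positive.
Every $\mu_i$ and $\mu_{ij}$ has a positive entry, so the dual slacks are
the reduced costs. If $\mu_i(a)>0$ and $j\in N(i)$, then
$\mu_{ij}(a,b)>0$ for some $b$. This implies $\mu_j(b)>0$ and
$\bar h_{ij}(a,b)=0$. Thus $\lambda$ and the supports of the $\mu_i$ form a
consistent pair.

By strict complementarity \cite{Sch86}, each variable is either positive in
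some primal optimum or has positive slack in some dual optimum. To find
these solutions we maximize the variable over the primal optimal face, and
its slack, capped at $1$, over the dual optimal face. Averaging the results
over all variables gives the required $\mu$ and $\lambda$. Given one optimal
pair, both faces are described by making some constraints tight. So all the
LPs involved have constraint matrices with entries in $\{0,\pm1\}$, and
Tardos' algorithm \cite{Tar86} solves them in strongly polynomial time.
\end{proof}

\section{The Map $M$ (Min-Sum)}
\label{sec:M}

In this section we show that every consistent pair gives an initialization
from which min-sum converges. We then identify the labels selected by the
limit.

Fix a consistent pair $(\lambda,Z)$. Let $C$ be the largest value of any
$\bar h_{ij}$, and define
\begin{equation}\label{eq:init}
\psi^0_{ji}(a)=\begin{cases}0&a\in Z_i,\\ C&a\notin Z_i,\end{cases}
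\qquad\qquad \psi^{t+1}=\bar M\psi^t.
\end{equation}

The map $\bar M$ adds incoming messages with no discount, so its iterates
can grow exponentially. Consistency prevents this for messages that vanish
on $Z$.

\begin{lemma}\label{lm:box}
Suppose $\psi\ge0$, and $\psi_{ji}(a)=0$ whenever $a\in Z_i$. Then
$0\le\bar M\psi\le\psi^0$.
\end{lemma}

\begin{proof}
The lower bound holds because the reduced costs are non-negative. For
$b\in Z_j$ we have $\bar g_j(b)=0$ and $\psi_{lj}(b)=0$ for all
$l\in N(j)$. Therefore
\[
(\bar M\psi)_{ji}(a)\le\min_{b\in Z_j}\bar h_{ij}(a,b).
\]
The right hand side is at most $C$, and it is zero when $a\in Z_i$.
\end{proof}

\begin{theorem}\label{th:conv}
Let $(\lambda,Z)$ be consistent. The sequence (\ref{eq:init}) is
non-increasing, and equals a field $\psi^*=\bar M\psi^*$ for all
$t\ge2mk$. Hence min-sum BP started at $\lambda+\psi^0$ reaches the fixed
point $\lambda+\psi^*$ in at most $2mk$ iterations.
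\end{theorem}

\begin{proof}
Lemma~\ref{lm:box} and (\ref{eq:order}) give
$0\le\psi^{t+1}\le\psi^t\le C$. Every value of $\psi^t$ is a combination of
reduced costs with non-negative integer coefficients. Only finitely many
such numbers lie in $[0,C]$. So the sequence is eventually equal to some
$\psi^*$, and $\bar M\psi^*=\psi^*$.

We now bound the time this takes. Call a triple $e=(j,i,a)$ an
\emph{entry}; there are $2mk$ of them. Let $t(e)$ be the first time at which
$\psi^t(e)=\psi^*(e)$, and let $D_t=\{e: t(e)\le t\}$. It is enough to show
that $D_{t+1}\ne D_t$ whenever some entry is missing from $D_t$.

Choose $e\notin D_t$ with the smallest $\psi^*(e)$, breaking ties by the
smallest $t(e)$. Let $s=t(e)\ge1$. The label attaining the minimum in the
computation of $\psi^s(e)$ gives a cost $c\ge0$ and a set of entries $I$
with
\[
\psi^*(e)=c+\sum_{e'\in I}\psi^{s-1}(e')
\ \ge\ c+\sum_{e'\in I}\psi^*(e')\ \ge\ (\bar M\psi^*)(e)=\psi^*(e).
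\]
Equality holds throughout. So every $e'\in I$ has $t(e')<s$ and
$\psi^*(e')\le\psi^*(e)$. By the choice of $e$ we get $I\subseteq D_t$. Then
$\psi^{t+1}(e)\le c+\sum_{e'\in I}\psi^*(e')=\psi^*(e)$, and
$e\in D_{t+1}$.

The statement about $M$ follows from Lemma~\ref{lm:shift}.
\end{proof}

The order of the updates does not matter. Define a \emph{sweep} to be a
sequence of single message updates that includes every message.

\begin{corollary}
From the same initialization, any $2mk$ sweeps reach the same fixed point.
\end{corollary}

\begin{proof}
Suppose $\psi\ge\psi^*$ and $\bar M\psi\le\psi$. Updating one message gives
$\psi'$ with $\bar M\psi\le\psi'\le\psi$. By (\ref{eq:order}), $\psi'$ has
the same two properties. So the messages never increase, and a sweep that
starts at $\psi$ ends below $\bar M\psi$. After $t$ sweeps they lie between
$\psi^*$ and $\psi^t$.
\end{proof}

\subsection{Initialization by Linear Programming}

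We now use the pair from Lemma~\ref{lm:LP}. This gives our main result for
min-sum.

\begin{theorem}\label{th:main}
For every graph and all finite rational costs, an exact fixed point of
min-sum BP can be computed in strongly polynomial time. Its beliefs satisfy
$\argmin_a\beta_i(a)=Z_i^*$ for all $i$. If every belief has a unique
minimizer, these labels form the unique minimizer of $F$.
\end{theorem}

\begin{proof}
Compute $(\lambda,Z^*)$ by Lemma~\ref{lm:LP} and run (\ref{eq:init}) for
$2mk$ iterations. The values of $\psi^t$ are at most $C$ and share a
denominator with the reduced costs, so they have polynomial bit length. By
Theorem~\ref{th:conv} we obtain a fixed point.

Up to a constant, $\beta_i=\bar g_i+\sum_j\psi^*_{ji}$. This is zero on
$Z_i^*$. Outside $Z_i^*$ it is positive, because $\bar g_i$ is.

If every $Z_i^*$ has one element, (\ref{eq:LP}) has a unique optimum and it
is integral. Every labeling $x$ gives a feasible point of value $F(x)$,
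which proves the last claim.
\end{proof}

In the last case the fixed point is stable, and we can describe an explicit
region that it attracts.

\begin{theorem}
Suppose (\ref{eq:LP}) has a unique optimum, given by a labeling $x^*$. Let
$\lambda$ be as in Lemma~\ref{lm:LP} and let $\gamma$ be the smallest
positive reduced cost. If $\psi\ge0$ and $\psi_{ji}(x_i^*)=0$ for every
message, then
\[
M^t(\lambda+\psi)\equiv\lambda+\psi^*\qquad
\text{for all } t\ge\max\{2mk+1,\ C/\gamma\}.
\]
Up to constants, these initial fields include a neighborhood of the fixed
point.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:box} and (\ref{eq:order}),
$\bar M^t\psi\le\psi^{t-1}=\psi^*$ for $t\ge2mk+1$.

For the other direction we show by induction that
$\bar M^t\psi\ge\min\{\psi^*,t\gamma\}$. This is clear for $t=0$, and at
entries with $a=x_i^*$. Let $a\ne x_i^*$ and consider the term for a label
$b$ in $(\bar M^{t+1}\psi)_{ji}(a)$. If every incoming entry in this term
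has $\psi^*\le t\gamma$, the term is at least
$(\bar M\psi^*)_{ji}(a)=\psi^*_{ji}(a)$. Otherwise one incoming entry
contributes at least $t\gamma$. Since $\bar h_{ij}(a,b)\ge\gamma$ by
Lemma~\ref{lm:LP}, the term is at least $(t+1)\gamma$. This completes the
induction, and $\psi^*\le C$ gives $\bar M^t\psi\ge\psi^*$ for
$t\ge C/\gamma$.

Finally, $\psi^*_{ji}(a)\ge\gamma$ for $a\ne x_i^*$. A small perturbation of
$\psi^*$, normalized to vanish at $x^*$, is therefore still non-negative.
\end{proof}

\subsection{Faster Computation}

Once a consistent pair is known, the fixed point costs about as much as one
iteration of BP.

\begin{proposition}\label{pr:knuth}
Given a consistent pair, $\psi^*$ can be computed with
$O(mk^2+mk\log(mk))$ arithmetic operations.
\end{proposition}

\begin{proof}
We have $\psi^{t+1}=\min\{\psi^0,\bar M\psi^t\}$. So $\psi^*(e)$ is the
least value of a finite derivation of $e$, where an entry is derived either
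directly with value $\psi^0(e)$, or by one of the terms in (\ref{eq:M}).
With reduced costs, each term is non-decreasing in its inputs and at least
as large as each of them. Knuth \cite{Knu77} showed that under these
conditions Dijkstra's rule is correct: settle the unsettled entry of least
tentative value, and evaluate a term when all its inputs are settled.

For each pair $(j,b)$ we keep the number and the sum of the settled entries
$(l,j,b)$. When just one of them is unsettled, the sum needed for one
outgoing message is known. When all are settled, the other sums follow by
subtraction. Each of the $2mk$ sums is used in $k$ terms. A Fibonacci heap
gives the stated bound.
\end{proof}

\begin{corollary}
With two labels and polynomially bounded integer costs, an exact min-sum
fixed point can be found with high probability in time $m^{1+o(1)}$. The
edges may be any mixture of attractive and repulsive.
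\end{corollary}

\begin{proof}
For two labels, a dual optimum $\lambda$ of (\ref{eq:LP}) is given by one
maximum flow in a network of size $O(m)$ \cite{BH02,KR07}. This takes time
$m^{1+o(1)}$ \cite{Che22}. Start from the labels with $\bar g_i(a)=0$, and
repeatedly delete labels that violate the second condition of consistency.
This takes linear time. By the proof of Lemma~\ref{lm:LP}, no label in the
support of a primal optimum is deleted. We are left with a consistent pair
and can apply Proposition~\ref{pr:knuth}.
\end{proof}

\subsection{Inexact Initialization and Higher-Order Costs}

Dual ascent methods such as max-sum diffusion generally reach consistency
only in the limit \cite{VW24}. Their iterates can still be used. Call
$(\lambda,Z)$ \emph{$\varepsilon$-consistent} if the two conditions of
consistency hold with ``$\le\varepsilon$'' in place of ``$=0$''.

\begin{proposition}
From an $\varepsilon$-consistent pair one can compute messages with min-sum
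residual at most $2\varepsilon$, within the time bound of
Proposition~\ref{pr:knuth}.
\end{proposition}

\begin{proof}
Consider the costs $\max\{\bar g-\varepsilon,0\}$ and
$\max\{\bar h-\varepsilon,0\}$. For them $(0,Z)$ is consistent. Let $\psi^*$
be the resulting field. Restoring the reduced costs raises each term of
(\ref{eq:M}) by at most $2\varepsilon$, so
$\psi^*\le\bar M\psi^*\le\psi^*+2\varepsilon$. Return $\lambda+\psi^*$.
\end{proof}

Theorems~\ref{th:conv} and~\ref{th:main} also hold on factor graphs whose
costs $h_\alpha(x_\alpha)$ are finite and given as tables. Messages now go
from a factor $\alpha$ to a vertex $i\in\alpha$, and
\[
(M\varphi)_{\alpha i}(a)=\min_{x_\alpha:\,x_i=a}\Big\{h_\alpha(x_\alpha)
+\sum_{j\in\alpha\setminus i}\Big(g_j(x_j)
+\sum_{\alpha'\ni j,\ \alpha'\ne\alpha}\varphi_{\alpha'j}(x_j)\Big)\Big\}.
\]
Set $h_\alpha^\lambda=h_\alpha-\sum_{i\in\alpha}\lambda_{\alpha i}$, and use
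one distribution $\mu_\alpha$ per factor in (\ref{eq:LP}). Consistency
requires each $a\in Z_i$ to extend to some
$x_\alpha\in\prod_{j\in\alpha}Z_j$ with $\bar h_\alpha(x_\alpha)=0$. In
Lemma~\ref{lm:box} we choose all the other labels of the factor from $Z$.
The remaining arguments are unchanged, with $k\sum_\alpha|\alpha|$ entries
in place of $2mk$.

\section{The Map $P$ (Sum-Product)}
\label{sec:S}

We now turn to the following search problem. The input is a graph, positive
rational potentials $e^{-g_i(a)}$ and $e^{-h_{ij}(a,b)}$, and a rational
$\xi\in(0,1)$, all written in binary. The output is a list of positive
rationals $e^{-\varphi_{ji}(a)}$ such that $\varphi$ has sum-product
residual at most $\xi$.

\begin{theorem}\label{th:CLS}
This problem is CLS-complete. It remains CLS-hard with two labels on graphs
of maximum degree three.
\end{theorem}

The choice of error measure is not important. Let
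\begin{equation}\label{eq:R}
R=\max_i\ \exp\Big(\osc g_i+\sum_{j\in N(i)}\osc h_{ij}\Big).
\end{equation}
This is a rational of polynomial bit length. If $e^{-(P\varphi)_{ji}}$ is
normalized to sum to one, its entries are at least $1/(kR)$. So an additive
error of $\xi/(4kR)$ in the normalized equations implies residual at most
$\xi$. In particular the hardness also holds for additive error.

\subsection{Reduction from Quadratic Programming}

Let $Q(x)=c^Tx+\frac12x^TAx$, where $c$ is a rational vector and $A$ is a
rational symmetric $d\times d$ matrix. A point $x\in[0,1]^d$ is an
\emph{$\varepsilon$-KKT point} for maximizing $Q$ if, for all $i$,
\[
x_i>0\ \Rightarrow\ \partial_iQ(x)\ge-\varepsilon,\qquad
x_i<1\ \Rightarrow\ \partial_iQ(x)\le\varepsilon.
\]
Finding such a point with $\varepsilon=0$ is CLS-hard \cite{FGHS24}. We may
assume $d\ge2$ and $|c_i|,|A_{ij}|\le1$.

It is enough to find an $\varepsilon$-KKT point for a suitable
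$\varepsilon\in(0,1)$ of polynomial bit length. Given one, fix the
coordinates that equal $0$ or $1$. Then minimize the tolerance in the
inequalities that apply to this point, over all values in $[0,1]$ of the
other coordinates. This is an LP with optimal value in $[0,\varepsilon]$.
The bit length of that value is bounded by a polynomial in the size of $Q$
alone. For small enough $\varepsilon$ the value is therefore zero, and an
optimal solution is an exact KKT point.

The reduction stores each variable in a cycle of strong edges, and connects
the cycles by weak edges. Let $L=\{0,1\}$ and
\[
\ell=d+2,\qquad \eta=\frac{\varepsilon}{100\ell^2},\qquad
\xi=\eta^2,\qquad \delta=\eta^3.
\]
The model has the following parts.
\begin{itemize}
\item For each variable $i$ there is a cycle $K_i$ with $\ell$ vertices. Its
edges have potential $1$ for equal labels and $\delta$ for different labels.
\item For each $i<j$ there is a weak edge between $K_i$ and $K_j$, with
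potential $1+\eta A_{ij}ab$.
\item For each $i$ there is a weak edge between two non-adjacent vertices of
$K_i$, with potential $1+\frac12\eta A_{ii}ab$.
\item The weak edges use distinct vertices, which leaves one unused vertex
on $K_i$. It has local potential $1+\eta c_ia$. All other local potentials
equal $1$.
\end{itemize}
The maximum degree is three, and all the numbers have polynomial bit length.

Fix messages with residual at most $\xi$, and describe each by its log
ratio $\varphi(0)-\varphi(1)$. Orient the cycles. At a vertex $v$, let
$u_v$ and $u'_v$ be the messages arriving from its predecessor and its
successor. Let $w_v$ be the message arriving on the weak edge, or
$\log(1+\eta c_i)$ at the unused vertex of $K_i$. Define
\[
y_v=\frac1{1+e^{-u_v-u'_v}},\qquad
\sigma(u)=\log\frac{1+\delta e^{u}}{1+\delta e^{-u}}.
\]
Below, $X=Y\pm z$ means $|X-Y|\le z$.

A cycle edge maps a log ratio $u$ to
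$\log\frac{\delta+e^u}{1+\delta e^u}=u-\sigma(u)$, which lies between $0$
and $u$. Therefore
\begin{equation}\label{eq:cycle}
u_{v+1}=u_v+w_v-\sigma(u_v+w_v)\pm\eta^2,
\end{equation}
and the same holds for $u'$ in the opposite direction. On a weak edge
$\{v,v'\}$ with potential $1+\eta\kappa ab$, the updated message into $v$ is
$\log(1+\eta\kappa y_{v'})$. Since $|\log(1+t)-t|\le t^2$ for
$|t|\le1/2$,
\begin{equation}\label{eq:weak}
w_v=\eta\kappa y_{v'}\pm2\eta^2.
\end{equation}
At the unused vertex, $w_v=\eta c_i\pm\eta^2$. In all cases
$|w_v|+\eta^2\le2\eta$.

We first show that each cycle holds essentially one number.

\begin{lemma}\label{lm:store}
If $v$ and $v'$ lie on the same cycle, then
\[
|u_v-u_{v'}|\le4\ell\eta,\qquad |u'_v-u'_{v'}|\le4\ell\eta,\qquad
|y_v-y_{v'}|\le2\ell\eta.
\]
\end{lemma}

\begin{proof}
Write $u^+=\max\{u,0\}$. Since $u-\sigma(u)$ lies between $0$ and $u$,
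(\ref{eq:cycle}) gives $u_{v+1}^+\le u_v^++2\eta$. Following the cycle from
$v$ to $v'$, and from $v'$ to $v$, shows that
$|u_v^+-u_{v'}^+|\le2\ell\eta$. The same argument applies to the negative
parts and to $u'$. The bound for $y$ follows because $1/(1+e^{-z})$ has
slope at most $1/4$.
\end{proof}

Let $\tilde x_i$ be the value of $y_v$ at the unused vertex of $K_i$. It is
a rational function of the output. A non-negligible gradient pushes it to
the boundary.

\begin{lemma}\label{lm:push}
If $\partial_iQ(\tilde x)\ge\varepsilon/2$ then $\tilde x_i\ge1-\eta$. If
$\partial_iQ(\tilde x)\le-\varepsilon/2$ then $\tilde x_i\le\eta$.
\end{lemma}

\begin{proof}
Sum (\ref{eq:cycle}) around $K_i$, and use (\ref{eq:weak}) and
Lemma~\ref{lm:store}. The weak edge inside $K_i$ contributes at both of its
ends. We obtain
\[
\sum_{v\in K_i}\sigma(u_v+w_v)
=\eta\Big(c_i+\sum_jA_{ij}\tilde x_j\Big)\pm(2\ell^2+3\ell)\eta^2
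=\eta\Big(\partial_iQ(\tilde x)\pm\frac\varepsilon4\Big).
\]
Suppose $\partial_iQ(\tilde x)\ge\varepsilon/2$. Then some term on the left
is at least $\eta\varepsilon/(4\ell)\ge\eta^2$. Since
$\sigma(u)\le\delta e^u$, that term has $u_v+w_v\ge\log(1/\eta)$. By
Lemma~\ref{lm:store}, $u_v\ge\log(1/\eta)-1$ at every vertex of $K_i$. The
same reasoning applies to $u'$. Hence $1-\tilde x_i\le e^2\eta^2\le\eta$.
The second claim follows in the same way, because $\sigma$ is odd.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{th:CLS}]
Set $x_i=1$ in the first case of Lemma~\ref{lm:push}, $x_i=0$ in the second,
and $x_i=\tilde x_i$ otherwise. No coordinate moves by more than $\eta$, so
no partial derivative changes by more than $d\eta\le\varepsilon/2$. In the
three cases we get $\partial_iQ(x)\ge0$, $\partial_iQ(x)\le0$ and
$|\partial_iQ(x)|\le\varepsilon$. Thus $x$ is an $\varepsilon$-KKT point.
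\end{proof}

\subsection{Membership in CLS}

Since $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS23}, the next
two propositions complete the proof of Theorem~\ref{th:CLS}. They hold for
any graph and any number of labels.

\begin{proposition}
The problem is in PPAD.
\end{proposition}

\begin{proof}
Consider the polytope of normalized messages $e^{-\varphi_{ji}}$ whose
entries are at least $1/(kR)$. The normalized sum-product update maps it to
itself. This map is rational and computable in polynomial time, and it has
a Lipschitz constant of polynomial bit length. For such maps, finding a
point that moves by at most a given amount is in PPAD \cite{EY10}. We take
that amount to be $\xi/(4kR)$.
\end{proof}

For PLS we use the Bethe free energy as a function of the vertex marginals.
Let $\mu=(\mu_i)$ be positive probability vectors. By Sinkhorn's theorem
\cite{Sin67}, the matrix $e^{-h_{ij}}$ has a diagonal scaling with row sums
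$\mu_i$ and column sums $\mu_j$. Write the scaled matrix as
\[
\pi_{ij}(a,b)=\mu_i(a)\mu_j(b)
\exp\big(\varphi_{ji}(a)+\varphi_{ij}(b)-h_{ij}(a,b)\big).
\]
This defines messages $\varphi=\varphi(\mu)$ which satisfy, in both
directions,
\begin{equation}\label{eq:sink}
\varphi_{ji}(a)=-\log\sum_b\mu_j(b)\,e^{\varphi_{ij}(b)-h_{ij}(a,b)}.
\end{equation}
In particular $\osc\varphi_{ji}\le\osc h_{ij}$. Define
\[
r_i=\log\mu_i+g_i+\sum_{j\in N(i)}\varphi_{ji},\qquad
\Phi(\mu)=\sum_{i,a}\mu_i(a)\,r_i(a).
\]

\begin{lemma}\label{lm:bethe}
These quantities have the following properties.
\begin{enumerate}
\item The residual of $\varphi(\mu)$ is at most $\max_i\osc r_i$.
\item If each $\log\mu_i$ changes by a function of oscillation at most $s$,
each message changes by a function of oscillation at most $Rs$.
\item When mass is moved from $\mu_i(a)$ to $\mu_i(b)$, the derivative of
$\Phi$ is $r_i(b)-r_i(a)$.
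\end{enumerate}
\end{lemma}

\begin{proof}
Substituting the definition of $r_j$ in (\ref{eq:P}) gives the right hand
side of (\ref{eq:sink}) with an extra factor $e^{-r_j(b)}$ in each term.
This proves the first claim.

For the second, consider the map
$v\mapsto\big(\log\sum_be^{v(b)-h_{ij}(a,b)}\big)_a$. Its Jacobian is a
stochastic matrix, and every row is at least $1/R$ times the distribution
proportional to $e^v$. So the map contracts oscillation by the factor
$1-1/R$. Let $\Delta$ be the larger oscillation of the changes in
$\varphi_{ji}$ and $\varphi_{ij}$. Then (\ref{eq:sink}) gives
$\Delta\le(1-1/R)(\Delta+s)$, and so $\Delta\le Rs$.

For the third, the contribution of the edge $\{i,j\}$ to $\Phi$ equals
\[
\max_{u,v}\Big\{\sum_a\mu_i(a)u(a)+\sum_b\mu_j(b)v(b)+1
-\sum_{a,b}\mu_i(a)\mu_j(b)e^{u(a)+v(b)-h_{ij}(a,b)}\Big\}.
\]
Indeed the objective is concave, and (\ref{eq:sink}) says it is stationary
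at $(\varphi_{ji},\varphi_{ij})$. By the second claim this maximizer can be
chosen continuously in $\mu$. The envelope theorem gives the derivative
$\varphi_{ji}(b)-\varphi_{ji}(a)$. It remains to add the derivative of the
vertex term.
\end{proof}

\begin{proposition}
The problem is in PLS.
\end{proposition}

\begin{proof}
Let $\theta=\xi/2$ and $\nu=1/(4kR)$. Choose a step $\tau$ of polynomial bit
length such that $1/\tau$ is a multiple of $k$ and
\[
\tau\le\frac{\nu\theta}{8(1+nR)}.
\]
We search over the $\mu$ whose entries are multiples of $\tau$ and at least
$\nu$, starting from the uniform vectors.

A positive matrix can be scaled to given marginals, up to error
$\varepsilon'$, in time polynomial in the input size and
$\log(1/\varepsilon')$ \cite{NR99}. The result is an exact scaling for
nearby marginals. By the second claim of Lemma~\ref{lm:bethe}, we can
therefore evaluate $\Phi$, and also $\varphi$ and $r$ up to constants, to
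any polynomial number of bits.

Compute each $r_i$ with error at most $\theta/16$ per entry. Suppose first
that all computed oscillations are at most $3\theta/4$. Then $\varphi(\mu)$
has residual at most $\xi/2$. Round the values $e^{-\varphi}$ to rationals,
changing each message by a function of oscillation at most $\xi/(2n)$. The
residual grows by at most $\xi/2$, and we have a solution.

Otherwise take a vertex $i$ with a larger computed oscillation. Let $a$
maximize and $b$ minimize the computed $r_i$. Then
\[
r_i(a)-r_i(b)\ge5\theta/8,\qquad r_i(a)\ge\max r_i-\theta/8.
\]
By (\ref{eq:R}), $\osc(r_i-\log\mu_i)\le\log R$. Comparing $a$ with the most
probable label gives $\mu_i(a)\ge e^{-\theta/8}/(kR)\ge2\nu$. So we can move
mass $\tau$ from $a$ to $b$ and stay in the search space.

Along this move, $\log\mu_i$ changes by a function of oscillation at most
$2\tau/\nu$. By Lemma~\ref{lm:bethe}, $r_i(a)-r_i(b)$ changes by at most
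$(1+nR)\,2\tau/\nu\le\theta/4$. Hence $\Phi$ decreases by at least
$3\tau\theta/8$. An evaluation of $\Phi$ on a fixed grid, with error at most
$\tau\theta/8$, also decreases strictly. This defines a polynomial local
search whose local optima give solutions.
\end{proof}

\section{Conclusion and Future Work}

For finite costs, the equations of min-sum BP can be solved exactly and
efficiently on every graph. The usual updates converge once the messages
are initialized from a consistent pair. For sum-product, a polynomial
algorithm at high precision would solve every problem in CLS. This gives a
reason for changing the equations, as contraction methods do
\cite{FS,GF22}. Two questions remain open.

\begin{enumerate}
\item \emph{Avoiding linear programming}. Theorem~\ref{th:conv} needs only a
consistent pair, which is weaker than an optimal dual solution. For two
labels a maximum flow supplies one. We do not know a combinatorial
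polynomial algorithm for an arbitrary number of labels.

\item \emph{Bounded potentials}. The cycles in Section~\ref{sec:S} use
exponentially small potentials, that is, costs of polynomial magnitude. Our
reduction does not decide whether sum-product remains hard when all costs
are bounded by a constant.
\end{enumerate}

\begin{thebibliography}{99}
\small

\bibitem{BSS08} M. Bayati, D. Shah and M. Sharma. Max-product for maximum
weight matching: convergence, correctness, and LP duality. \emph{IEEE Trans.
Inform. Theory}, 54, 2008.

\bibitem{BH02} E. Boros and P. Hammer. Pseudo-Boolean optimization.
\emph{Discrete Appl. Math.}, 123, 2002.

\bibitem{Che22} L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg and
S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time.
\emph{FOCS}, 2022.

\bibitem{Coo10} M. Cooper, S. de Givry, M. S\'anchez, T. Schiex, M. Zytnicki
and T. Werner. Soft arc consistency revisited. \emph{Artificial
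Intelligence}, 174, 2010.

\bibitem{DP11} C. Daskalakis and C. Papadimitriou. Continuous local search.
\emph{SODA}, 2011.

\bibitem{EY10} K. Etessami and M. Yannakakis. On the complexity of Nash
equilibria and other fixed points. \emph{SIAM J. Comput.}, 39, 2010.

\bibitem{FGHS23} J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The
complexity of gradient descent: CLS = PPAD $\cap$ PLS. \emph{J. ACM}, 70,
2023.

\bibitem{FGHS24} J. Fearnley, P. Goldberg, A. Hollender and R. Savani. The
complexity of computing KKT solutions of quadratic programs. \emph{STOC},
2024.

\bibitem{FS} P. Felzenszwalb and B. Svaiter. Diffusion methods for
classification with pairwise relationships. arXiv:1505.06072, 2015.

\bibitem{GSW12} D. Gamarnik, D. Shah and Y. Wei. Belief propagation for
min-cost network flow: convergence and correctness. \emph{Oper. Res.}, 60,
2012.

\bibitem{GF22} A. Grim and P. Felzenszwalb. Convex combination belief
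propagation. arXiv:2105.12815, 2021.

\bibitem{Knu77} D. Knuth. A generalization of Dijkstra's algorithm.
\emph{Inform. Process. Lett.}, 6, 1977.

\bibitem{Koe19} F. Koehler. Fast convergence of belief propagation to global
optima: beyond correlation decay. \emph{NeurIPS}, 2019.

\bibitem{Kol06} V. Kolmogorov. Convergent tree-reweighted message passing
for energy minimization. \emph{IEEE Trans. PAMI}, 28, 2006.

\bibitem{KR07} V. Kolmogorov and C. Rother. Minimizing nonsubmodular
functions with graph cuts: a review. \emph{IEEE Trans. PAMI}, 29, 2007.

\bibitem{NR99} A. Nemirovski and U. Rothblum. On complexity of matrix
scaling. \emph{Linear Algebra Appl.}, 302--303, 1999.

\bibitem{PS17} S. Park and J. Shin. Convergence and correctness of
max-product belief propagation for linear programming. \emph{SIAM J.
Discrete Math.}, 31, 2017.

\bibitem{SSW09} S. Sanghavi, D. Shah and A. Willsky. Message passing for
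maximum weight independent set. \emph{IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{Sch86} A. Schrijver. \emph{Theory of Linear and Integer
Programming}. Wiley, 1986.

\bibitem{Shi14} J. Shin. The complexity of approximating a Bethe
equilibrium. \emph{IEEE Trans. Inform. Theory}, 60, 2014.

\bibitem{Sin67} R. Sinkhorn. Diagonal equivalence to matrices with
prescribed row and column sums. \emph{Amer. Math. Monthly}, 74, 1967.

\bibitem{Tar86} \'E. Tardos. A strongly polynomial algorithm to solve
combinatorial linear programs. \emph{Oper. Res.}, 34, 1986.

\bibitem{VW24} V. Vor\'a\v{c}ek and T. Werner. Convergence of some convex
message passing algorithms to a fixed point. \emph{ICML}, 2024.

\bibitem{WJW04} M. Wainwright, T. Jaakkola and A. Willsky. Tree consistency
and bounds on the performance of the max-product algorithm and its
generalizations. \emph{Statistics and Computing}, 14, 2004.

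\bibitem{Wat26} Y. Watanabe. Binary belief propagation fixed points:
finiteness, rigidity, and topological complexity. arXiv:2611.11713, 2026.

\bibitem{WF01} Y. Weiss and W. Freeman. On the optimality of solutions of
the max-product belief-propagation algorithm in arbitrary graphs. \emph{IEEE
Trans. Inform. Theory}, 47, 2001.

\bibitem{WT01} M. Welling and Y. W. Teh. Belief optimization for binary
networks: a stable alternative to loopy belief propagation. \emph{UAI}, 2001.

\bibitem{Wer07} T. Werner. A linear programming approach to max-sum problem:
a review. \emph{IEEE Trans. PAMI}, 29, 2007.

\bibitem{YFW05} J. Yedidia, W. Freeman and Y. Weiss. Constructing
free-energy approximations and generalized belief propagation algorithms.
\emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{Yui02} A. Yuille. CCCP algorithms to minimize the Bethe and Kikuchi
free energies: convergent alternatives to belief propagation. \emph{Neural
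Computation}, 14, 2002.

\end{thebibliography}

\end{document}
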